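# The Variance Ratchet: A Sharp Step-Size Threshold for Root-Finding Bilevel Optimization with Many Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-finding bilevel optimization tunes a hyperparameter until a trained model satisfies an equation. Li, Xuan and Carbone solve it by two-time-scale stochastic approximation. They use the Polyak-Łojasiewicz (PL) condition to cover neural networks, but assume that the trained model is unique. We ask whether the model converges when it is not unique. Let $\eta_t$ and $\gamma_t$ be power-law step sizes for the lower and upper levels. With exact lower-level gradients, we prove that the model converges on every instance if and only if $\sum_t\gamma_t\sqrt{\eta_t}<\infty$. With additive gradient noise, the condition is $\sum_t\eta_t^{3/2}<\infty$. The Robbins-Monro conditions are therefore insufficient, and a faster lower level can destroy convergence. A single problem in three variables shows that the threshold and the rate above it are both sharp. Convexity or a Lipschitz Hessian restores the classical condition, while a continuous Hessian does not.

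## 1 Introduction

Root-Finding Bilevel Optimization (RF-BO), formulated by Li, Xuan and Carbone (2026), asks for $\alpha\in\mathbb R^d$ with

$$h(\alpha,\theta^*(\alpha))=0,\qquad \theta^*(\alpha)=\arg\min_{\theta\in\mathbb R^p}R(\alpha,\theta).$$

Their solver is Two-Time-Scale Stochastic Approximation (TTSA). It trains $\theta$ with steps $\eta_t\propto t^{-a}$ and moves $\alpha$ against the noisy residual with smaller steps $\gamma_t\propto t^{-b}$. No implicit Jacobian is estimated, so the update has bounded variance.

Their non-convex guarantee assumes the PL condition with a unique minimizer. The overparameterized models that motivate PL have a continuum of minimizers, and the loss exerts no restoring force along it. Meanwhile, the upper level keeps shaking the training objective. Does the model ever settle?

**The Variance Ratchet.** It need not. A PL landscape can convert zero-mean fluctuations of $\alpha$ into directed motion of $\theta$ along the minimizers, at speed $\gamma_t\sqrt{\eta_t}$ per iteration. We call this effect the Variance Ratchet. The training loss and the residual both tend to zero while it operates.

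**Approach.** We bound the distance that the model travels through a tracking estimate that needs no uniqueness. We then build a landscape in which a fixed fraction of that distance is travelled in one direction.

The paper makes three contributions. **First**, it proves last-iterate rates for TTSA under PL with arbitrary minimizer sets. **Second**, it determines exactly which schedules make the model converge, including the critical case, and finds the worst-case rate. **Third**, it shows that convexity or a Lipschitz Hessian removes the obstruction.

**Table 1.** Guarantees for nonlinear TTSA. Here $c=b$ if the gradient noise vanishes at minimizers and $c=a$ otherwise. We assume $c>1/2$.

| Result | Lower level | Solution | $\mathbb E\lVert\alpha_t-\alpha^*\rVert^2$ | Convergence within the solution set |
|---|---|---|---|---|
| Doan (2023) | strongly monotone | unique | $t^{-2/3}$ | does not arise |
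| Chandak (2025) | contractive | unique | $t^{-a}$ | does not arise |
| Li, Xuan and Carbone (2026) | PL | unique | $t^{-(1-a)}$ | does not arise |
| Theorems 5.4–5.6 | PL | any set | $t^{-c}$ | guaranteed iff $c+a/2>1$ |
| Theorem 5.8 | PL, and convex or Lipschitz Hessian | any set | $t^{-c}$ | always |

## 2 Related Work

The theory of TTSA goes back to Borkar (1997). Doan (2023) and Chandak (2025) give nonlinear finite-time bounds, and our tracking proof adapts Chandak's device of subtracting an averaged noise sequence. Sarkar and Aggarwal (2026a,b) study regularity-dependent rates and non-expansive slow maps. These works all have a single fast equilibrium. Yaji and Bhatnagar (2020) allow set-valued fast limits and obtain convergence to sets.

In bilevel optimization with many minimizers, Arbel and Mairal (2022) model the choice of minimizer by selection maps, and Vicol et al. (2022) show that warm starts retain information about the outer trajectory. Chen, Xu and Zhang (2024) and Masiha et al. (2026) study stationarity of the outer objective under PL-type conditions. Our question concerns convergence of the selected minimizer itself.

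For single-level SGD on Łojasiewicz functions, Dereich and Kassing (2024) prove that bounded iterates converge when $a>2/3$, under moment conditions on the noise. Our additive-noise threshold has the same exponent. We know of no earlier appearance of the mixed condition $\sum\gamma_t\sqrt{\eta_t}<\infty$ as a threshold. For smooth losses, noise-induced drift along minimizers is quadratic in the step size (Katzenberger, 1991; Li, Wang and Arora, 2022), so it is smaller than the drift found here. Transport by two shifted asymmetric potentials is an idea from physics (Chauwin, Ajdari and Prost, 1994). We embed it in one PL function at infinitely many scales.

## 3 RF-BO with Many Minimizers: Formulation and Dynamics

### 3.1 Problem Formulation

Write $g=\nabla_\theta R$ and $S(\alpha)=\arg\min_\theta R(\alpha,\theta)$. A solution is a pair with $\theta\in S(\alpha)$ and $h(\alpha,\theta)=0$.

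### 3.2 Update Rules

Starting from a deterministic point at time $t_0\ge1$, TTSA iterates

$$\theta_{t+1}=\theta_t-\eta_t(g_t+\zeta_t),\qquad \alpha_{t+1}=\alpha_t-\gamma_t(h_t+\xi_t).\tag{1}$$

Here $g_t=g(\alpha_t,\theta_t)$ and $h_t=h(\alpha_t,\theta_t)$, and $\zeta_t,\xi_t$ are noise. We omit projections. The iterates of our counterexample are bounded, so projection onto a large ball leaves them unchanged with probability close to one.

### 3.3 Analysis: How Noise Becomes Drift

The following heuristic explains the exponent. The lower level relaxes in about $1/\eta_t$ iterations. In that time, residual noise displaces $\alpha$ by about $r_t=\gamma_t/\sqrt{\eta_t}$. The model thus stays about $r_t$ away from its minimizers and moves about $\eta_tr_t=\gamma_t\sqrt{\eta_t}$ per step.

On a quadratic loss these moves mostly cancel. However, a Lipschitz gradient permits ripples of height $r_t^2$ and period $r_t$ on either side of the minimizers. If the two sides carry suitably shifted ripples, visiting them alternately pushes the model forward.

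## 4 Applications to Step-Size Schedules

**Noisy training.** The PL theorem of Li, Xuan and Carbone takes $b=1$ and favours $a$ near $1/2$. With additive gradient noise and many minimizers, convergence of the model is guaranteed exactly when $a>2/3$.

**Interpolating models.** If the gradient noise vanishes at minimizers, $b=1$ is safe for every $a\in(0,1)$. It gives mean squared error $O(1/t)$ for $\alpha_t$.

**Faster inner updates.** Take exact gradients and $b=0.7$. The model always converges for $a=0.65$, but can oscillate forever for $a=0.55$. Both schedules satisfy the Robbins-Monro conditions, and the second has the better tracking bound.

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Regularity and PL).** The maps $g$ and $h$ are $L$-Lipschitz in $(\alpha,\theta)$, and every $S(\alpha)$ is nonempty. The gap $\Phi(\alpha,\theta)=R(\alpha,\theta)-\min R(\alpha,\cdot)$ satisfies $\|g\|^2\ge2\mu\Phi$ for some $\mu>0$.

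**Assumption 5.2 (Stability).** There are $\alpha^*$ and $\rho>0$ such that $\langle\alpha-\alpha^*,h(\alpha,\theta)\rangle\ge\rho\|\alpha-\alpha^*\|^2$ whenever $\theta\in S(\alpha)$.

This is the quantitative stability condition of Li, Xuan and Carbone, imposed at every minimizer.

**Assumption 5.3 (Noise and Steps).** The noises are martingale differences. Writing $\mathbb E_t$ for expectation given the past,

$$\mathbb E_t\|\xi_t\|^2\le\sigma_\alpha^2,\qquad \mathbb E_t\|\zeta_t\|^2\le\sigma_\theta^2+M\|g_t\|^2.$$

The steps are $\eta_t=\eta_0t^{-a}$ and $\gamma_t=\gamma_0t^{-b}$, with $\eta_0,\gamma_0>0$ and $0<a<b\le1$. If $b=1$, then $\rho\gamma_0\ge1$. Define

$$c=\begin{cases}b,&\sigma_\theta=0,\\ a,&\sigma_\theta>0,\end{cases}\qquad\qquad \kappa=c+\frac a2.$$

We assume $c>1/2$, the usual square-summability condition on the noise.

The case $\sigma_\theta=0$ covers exact gradients and interpolating models. In that case $\kappa>1$ means $\sum\gamma_t\sqrt{\eta_t}<\infty$. For $\sigma_\theta>0$ it means $\sum\eta_t^{3/2}<\infty$.

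### 5.2 Tracking

**Theorem 5.4 (Tracking without Uniqueness).** Under Assumptions 5.1–5.3, $\alpha_t\to\alpha^*$ almost surely, and

$$\mathbb E\|g_t\|^2=O(t^{a-2c}),\qquad \mathbb E\|\alpha_t-\alpha^*\|^2+\mathbb E\|h_t\|^2=O(t^{-c}).$$

*Implication:* For the schedules of Li, Xuan and Carbone, the stated PL rate $t^{-(1-a)}$ improves to $t^{-a}$. Their appendix anticipates this rate informally. Under interpolation the rate is $t^{-1}$.

### 5.3 Convergence Analysis

**Theorem 5.5 (Convergence above the Threshold).** Under Assumptions 5.1–5.3, if $\kappa>1$, then $\theta_t$ converges almost surely to some $\theta_\infty\in S(\alpha^*)$, and

$$\big(\mathbb E\|\theta_t-\theta_\infty\|^2\big)^{1/2}=O(t^{1-\kappa}).$$

**Theorem 5.6 (The Variance Ratchet).** There is an instance satisfying Assumptions 5.1 and 5.2, with $\alpha\in\mathbb R$, $\theta=(x,y)\in\mathbb R^2$, $S(\alpha)=\mathbb R\times\{\alpha\}$ and $h=y$, that has the following property.

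Take independent noises $\xi_t\sim N(0,\sigma_\alpha^2)$ and $\zeta_t=(0,\zeta_t')$ with $\zeta'_t\sim N(0,\sigma_\theta^2)$, where $\sigma_\alpha>0$ and $\sigma_\theta\ge0$. For every schedule in Assumption 5.3 and every starting point, almost surely the iterates are bounded and:

1. If $\kappa>1$, then $\limsup_t t^{\kappa-1}\|\theta_t-\theta_\infty\|>0$.
2. If $\kappa\le1$, then $\theta_t$ does not converge.
3. If $\kappa<1$, then $\liminf x_t\le-\tfrac12$ and $\limsup x_t\ge\tfrac12$.

Boundedness and conclusion 3 also hold for a second such instance, in which $R$ has a uniformly continuous Hessian.

When the root depends on the minimizer, the oscillation reaches the hyperparameter.

**Corollary 5.7 (A Hyperparameter without a Limit).** In the first instance of Theorem 5.6, add an upper-level coordinate $\alpha'$ with noiseless residual $\alpha'-x$, and leave $R$ unchanged. Suppose $\sigma_\theta=0$, $a>1/2$ and $b+a/2\le1$. Then almost surely the loss and the full residual tend to zero, but $\alpha'_t$ does not converge.

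*Remark:* This extension has no common root, so it lies outside Assumption 5.2. Yet on each branch $x=\text{const}$, the reduced residual has identity Jacobian.

**Theorem 5.8 (Two Conditions That Stop the Ratchet).** Let Assumptions 5.1–5.3 hold. Suppose that either

- (a) $R(\alpha,\cdot)$ is convex for every $\alpha$, or
- (b) $g$ has a Lipschitz derivative in $(\alpha,\theta)$.

Then, for any value of $\kappa$, $\theta_t$ converges almost surely to some $\theta_\infty\in S(\alpha^*)$, and

$$\big(\mathbb E\min\{\|\theta_t-\theta_\infty\|^2,1\}\big)^{1/2}=O(t^{1/2-c}\log^2t).$$

## 6 Conclusion and Future Work

With many lower-level minimizers, bounded update variance and Robbins-Monro steps do not guarantee that the model converges. The exact requirement is $c+a/2>1$, and the worst-case rate is $t^{1-c-a/2}$. The counterexample is engineered, and we make no claim about how often the effect occurs in practice. We leave open the threshold for Hölder continuous Hessians and the extension to Markovian noise.

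## Appendix A. Theoretical Setup

Constants $C$ may depend on the instance, noise levels, schedule and starting point, but not on time. "Large $t$" means beyond a deterministic index. We write $e_t=\alpha_t-\alpha^*$, $\Delta X_t=X_{t+1}-X_t$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. All iterates are square integrable, by Lipschitz continuity. We often use $a\le c\le b$ and $a+c<2b$.

We use three published facts.

**(F1)** Smoothness and PL imply quadratic growth and an error bound (Karimi et al., 2016). Together with the standard gradient bound for smooth functions, these read

$$\tfrac\mu2\operatorname{dist}(\theta,S(\alpha))^2\le\Phi,\qquad \mu\operatorname{dist}(\theta,S(\alpha))\le\|g\|,\qquad \|g\|^2\le2L\Phi.$$

**(F2)** If nonnegative adapted sequences satisfy $\mathbb E_tX_{t+1}\le X_t+Y_t$ and $\sum\mathbb EY_t<\infty$, then $X_t$ converges almost surely (Robbins and Siegmund, 1971).

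**(F3)** For nonempty closed convex $Q\subset\mathbb R^p$, let $\pi(Q,\theta)$ be the Steiner point of $Q\cap\bar B(\theta,2\operatorname{dist}(\theta,Q))$. It belongs to this intersection. It is Lipschitz in $(Q,\theta)$ for the Hausdorff distance, with a constant depending only on $p$ (Aubin and Frankowska, 1990, §9.4).

**Lemma A.1.** Under Assumptions 5.1 and 5.2:

1. $S$ is $L/\mu$-Lipschitz in the Hausdorff distance.
2. $\sqrt{\Phi(\cdot,\theta)}$ is $L\sqrt{2/\mu}$-Lipschitz.
3. $\langle e_t,h_t\rangle\ge\rho\|e_t\|^2-(L/\mu)\|e_t\|\|g_t\|$ and $\|h_t\|\le C(\|e_t\|+\|g_t\|)$.

*Proof.* Part 1 is standard. If $\theta\in S(\alpha)$, then $\|g(\alpha',\theta)\|\le L\|\alpha'-\alpha\|$, and (F1) applies.

For part 2, let $\theta'$ be a point of $S(\alpha')$ nearest to $\theta$. The function $R(\alpha',\cdot)-R(\alpha,\cdot)$ is $L\|\alpha'-\alpha\|$-Lipschitz, so

$$\begin{aligned}\Phi(\alpha',\theta)&\le R(\alpha,\theta)-R(\alpha,\theta')+L\|\alpha'-\alpha\|\|\theta-\theta'\|\\ &\le\Phi(\alpha,\theta)+L\|\alpha'-\alpha\|\sqrt{2\Phi(\alpha',\theta)/\mu}.\end{aligned}$$

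When $\Phi(\alpha',\theta)>\Phi(\alpha,\theta)$, divide by $\sqrt{\Phi(\alpha',\theta)}$. The other case is symmetric.

The first inequality in part 3 follows by comparing $\theta_t$ with a nearest point of $S(\alpha_t)$. For the second, fix $\theta\in S(\alpha^*)$ and a vector $w$. By part 1 there are $\theta_\tau\in S(\alpha^*+\tau w)$ tending to $\theta$ as $\tau\downarrow0$. Assumption 5.2 then gives $\langle w,h(\alpha^*,\theta)\rangle\ge0$. Since $w$ is arbitrary, $h(\alpha^*,\theta)=0$. Finally, $\operatorname{dist}(\theta_t,S(\alpha^*))\le(\|g_t\|+L\|e_t\|)/\mu$, and $h$ is Lipschitz. ∎

## Appendix B. Complete Proofs

### B.1 Proof of Theorem 5.4

**Goal:** Measure the lower-level gap at a smoothed hyperparameter whose increments are predictable.

**Step 1: Smoothing.** Let $u_{t_0}=0$ and $u_{t+1}=(1-\eta_t)u_t-\gamma_t\xi_t$. For large $t$,

$$\mathbb E\|u_{t+1}\|^2\le(1-\eta_t)\mathbb E\|u_t\|^2+\sigma_\alpha^2\gamma_t^2.$$

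Since $t\eta_t\to\infty$, induction gives $\mathbb E\|u_t\|^2\le Ct^{a-2b}$. The sequence $\beta_t=\alpha_t-u_t$ satisfies $\Delta\beta_t=\eta_tu_t-\gamma_th_t$, so $\beta_{t+1}$ is known at time $t$.

Put $W_t=\mathbb E\Phi(\beta_t,\theta_t)$ and $V_t=\mathbb E\|e_t\|^2$. By (F1) and Lemma A.1,

$$\mathbb E\|g_t\|^2\le C(W_t+t^{a-2b}),\qquad \mathbb E\|h_t\|^2\le C(V_t+W_t+t^{a-2b}).\tag{2}$$

**Step 2: Lower-Level Recursion.** Lemma A.1(2) and Young's inequality give

$$\Phi(\beta_{t+1},\theta_t)\le(1+\mu\eta_t/4)\,\Phi(\beta_t,\theta_t)+C\eta_t^{-1}\|\Delta\beta_t\|^2.$$

Let $g'=g(\beta_{t+1},\theta_t)$, so that $\|g_t-g'\|\le L(\|u_t\|+\gamma_t\|h_t\|)$. Apply the descent inequality to $R(\beta_{t+1},\cdot)$, and use $2\langle g',g_t\rangle=\|g'\|^2+\|g_t\|^2-\|g_t-g'\|^2$. Once $L(1+M)\eta_t\le1$, PL yields

$$\mathbb E_t\Phi(\beta_{t+1},\theta_{t+1})\le(1-\mu\eta_t)\Phi(\beta_{t+1},\theta_t)+\tfrac{\eta_t}2\|g_t-g'\|^2+\tfrac L2\sigma_\theta^2\eta_t^2.$$

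Consequently,

$$W_{t+1}\le(1-\tfrac34\mu\eta_t)W_t+C\big(\eta_t\mathbb E\|u_t\|^2+\gamma_t^2\eta_t^{-1}\mathbb E\|h_t\|^2+\sigma_\theta^2\eta_t^2\big).$$

By (2) and $\gamma_t/\eta_t\to0$, for large $t$,

$$W_{t+1}\le(1-\tfrac12\mu\eta_t)W_t+C_1\gamma_t^2\eta_t^{-1}V_t+C_1t^{-2c}.\tag{3}$$

**Step 3: Upper-Level Recursion.** Expanding the square and using Lemma A.1(3) gives, for large $t$,

$$\mathbb E_t\|e_{t+1}\|^2\le(1-\tfrac32\rho\gamma_t)\|e_t\|^2+C\gamma_t\|g_t\|^2+C\gamma_t^2.\tag{4}$$

After enlarging $C_1$, we obtain

$$V_{t+1}\le(1-\tfrac32\rho\gamma_t)V_t+C_1\gamma_t(W_t+t^{-c}).\tag{5}$$

**Step 4: Joint Induction.** Let $B=4C_1/\rho$ and $A\ge\max\{1,8C_1/(\mu\eta_0)\}$. Suppose $W_t\le At^{a-2c}$ and $V_t\le ABt^{-c}$. For large $t$ we have $\rho\gamma_t\ge1/t$, so (5) gives

$$V_{t+1}\le ABt^{-c}(1-\rho\gamma_t)\le AB(t+1)^{-c}.$$

Also $\gamma_t^2\eta_t^{-1}t^{c-a}=o(\eta_t)$, so (3) gives

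$$W_{t+1}\le At^{a-2c}(1-\mu\eta_t/4)\le A(t+1)^{a-2c}.$$

Both steps hold beyond an index that does not depend on $A$. Choose $A$ large enough to start the induction there. The moment bounds now follow from (2).

The last two terms in (4) have expectation $O(t^{-b-c})$, which is summable. By (F2), $\|e_t\|$ converges almost surely. The limit is zero because $V_t\to0$. ∎

### B.2 Proof of Theorem 5.5

**Goal:** Sum the increments of $\theta_t$.

Theorem 5.4 gives

$$\|\eta_tg_t\|_{L^2}\le Ct^{-\kappa},\qquad \|\eta_t\zeta_t\|_{L^2}\le Ct^{-c}.\tag{6}$$

If $\kappa>1$, the series $\sum\eta_tg_t$ converges absolutely almost surely, with tail $O(t^{1-\kappa})$ in $L^2$. The martingale $\sum\eta_t\zeta_t$ is bounded in $L^2$, so it converges almost surely. Its tail is $O(t^{1/2-c})$, which is smaller because $a<1$. The limit lies in $S(\alpha^*)$, since $\alpha_t\to\alpha^*$ and $g_t\to0$ in $L^2$. ∎

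### B.3 Proof of Theorem 5.6

**Goal:** Build ripples that carry $x_t$ toward $(-1)^k$ while the tracking error is near the $k$-th of a sequence of scales.

**Step 1: The Landscape.** Fix a smooth 1-periodic function $f$ with mean zero and $f\ge1$ on $[0,0.8]$. Put $f_+=f$ and $f_-=f(\cdot+\frac12)$, and choose periodic $U_\pm$ with $U_\pm'=-f_\pm$. Then

$$f_+\ge1\ \text{ and }\ f_-\ge1\quad\text{on }[0,0.3]+\tfrac12\mathbb Z.\tag{7}$$

Take smooth cutoffs $\chi,\psi$ with values in $[0,1]$. Let $\chi=1$ on $[1,19]$, with support in $[\frac12,20]$. Let $\psi=0$ on $[0,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$.

For $k\ge3$, set $\ell_k=2^{-k^2}$ and $d_k(x)=|x-(-1)^k|$. With $z=y-\alpha$, define

$$R=\frac{z^2}2+\sum_{k\ge3}\epsilon_k\ell_k^2\,\psi(d_k(x))\sum_\pm\chi\Big(\pm\frac z{\ell_k}\Big)\,U_\pm\Big(-\frac{d_k(x)}{\ell_k}\Big).$$

The first instance has $\epsilon_k=\epsilon$, and the second has $\epsilon_k=\epsilon/\ln k$.

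The $k$-th summand is smooth and supported where $\ell_k/2\le|z|\le20\ell_k$. These supports are disjoint. Its derivatives of order $j\le2$ are at most $C\epsilon_k\ell_k^{2-j}$, with $C$ independent of $\epsilon$. The series therefore converges in $C^1$, and its partial sums have uniformly bounded Hessians, so $\nabla R$ is Lipschitz. In the second instance the Hessians converge uniformly, so $\nabla^2R$ is uniformly continuous.

For a small fixed $\epsilon$, the same bounds give

$$z^2/4\le R\le z^2,\qquad |\partial_xR|\le|z|,\qquad \partial_yR=\lambda z\ \text{ with }\lambda=\lambda(x,z)\in[\tfrac12,2].$$

Thus PL holds with $\mu=1/8$, and $S(\alpha)=\mathbb R\times\{\alpha\}$. For $h=y$, Assumption 5.2 holds with $\alpha^*=0$ and $\rho=1$. The update (1) gives

$$z_{t+1}=(1-\eta_t\lambda_t)z_t+\gamma_ty_t+\omega_t,\tag{8}$$

where the $\omega_t=\gamma_t\xi_t-\eta_t\zeta'_t$ are independent centred Gaussians with variance of order $t^{-2c}$.

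**Step 2: Boundedness.** Theorem 5.4 gives $\alpha_t\to0$ almost surely, $\mathbb Ez_t^2\le Ct^{a-2c}$ and $\mathbb Ey_t^2\le Ct^{-c}$. By (8), for large $t$,

$$\mathbb E_tz_{t+1}^2\le z_t^2+2\gamma_t^2\eta_t^{-1}y_t^2+Ct^{-2c}.$$

Hence $z_t\to0$ almost surely, by (F2).

At an integer $x$ with $|x|\ge2$, every $d_k(x)/\ell_k$ is an integer. By (7), the force $-\partial_xR$ there is zero or points toward the origin. For large $t$, the map $x\mapsto x-\eta_t\partial_xR$ is increasing for every $z$. It therefore preserves $[-j,j]$ for each integer $j\ge2$, and $x_t$ is bounded.

**Step 3: Blocks.** Fix $K\ge19$ and let $k\to\infty$. Write $\ell=\ell_k$ and $T=T_k=\lceil\ell^{-1/(c-a/2)}\rceil$. Throughout $[T,2T]$,

$$\ell\asymp T^{a/2-c},\qquad \mathbb Ez_t^2\le C\ell^2,\qquad \operatorname{Var}\omega_t\asymp\ell^2\eta_t,\tag{9}$$

with constants independent of $K$.

The *duration* of a set of steps is the sum of their $\eta_t$. Let $m=2\ln(K+3)+1+1/\epsilon_k$. Divide $[T,2T)$ into $n\asymp T^{1-a}/m$ consecutive blocks and a remainder. Each block consists of two halves, each of duration in $[m,m+1]$. Set $\varsigma_t=1$ on first halves and $\varsigma_t=-1$ on second halves.

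Call a block *good* if the following three conditions hold.

- (i) $|z|\le K\ell$ at its start.
- (ii) All partial sums of $\omega_t-8\varsigma_t\ell\eta_t$ from its start have absolute value at most $\ell/4$.
- (iii) The sum of $\gamma_t|y_t|$ over the block is at most $\ell/2$.

Condition (ii) is independent of everything before the block, and it has probability at least $q=e^{-Cm}$. To see this, first omit the shift $8\varsigma_t\ell\eta_t$. By (9), the probability is then at least that of a standard Brownian motion staying in $[-\frac14,\frac14]$ for time $Cm$, which is at least $e^{-C'm}$. Translating a symmetric set by $(\nu_t)$ multiplies its Gaussian measure by at least $\exp(-\frac12\sum\nu_t^2/\operatorname{Var}\omega_t)$. For our shift, that sum is $O(m)$.

In both instances, $m/q$ is at most polynomial in $k$, while $T=2^{\Theta(k^2)}$. We now count good blocks.

- By (9) and Markov's inequality, at least $n/2$ blocks satisfy (i), except with probability $C/K^2$.
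- The sum over blocks of $\mathbf 1_{\rm(i)}(\mathbf 1_{\rm(ii)}-\mathbb P({\rm ii}))$ is a martingale with variance at most $n$. It is at least $-nq/4$, except with probability $16/(nq^2)=o(1)$.
- The expected number of blocks violating (iii) is at most $CT^{1-b-c/2}/\ell\le CT^{1-a}\,T^{(a+c)/2-b}=o(nq)$.

So at least $nq/8$ blocks are good, with probability at least $1-C/K^2-o(1)$.

**Step 4: A Good Block Visits Both Ripples.** Let a good block start at time $i$. On its first half, put

$$N_t=\sum_{j=i}^{t-1}(\omega_j+\gamma_jy_j-8\ell\eta_j),\qquad \tilde z_t=z_t-N_t.$$

Then $|N_t|\le\ell$, and (8) becomes

$$\tilde z_{t+1}=(1-\eta_t\lambda_t)\tilde z_t+\eta_t\lambda_t\,(8\ell/\lambda_t-N_t).$$

The last bracket lies in $[3\ell,17\ell]$. The distance from $\tilde z_t$ to this interval starts at no more than $(K+3)\ell$, and each step multiplies it by at most $e^{-\eta_t/2}$. After duration $2\ln(K+3)$, we therefore have $z_t\in[\ell,19\ell]$ through the end of the half. This final stretch has duration at least $1/\epsilon_k$.

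The second half starts with $|z|\le19\ell\le K\ell$. The same argument with signs reversed gives a stretch of duration at least $1/\epsilon_k$ on which $-z_t\in[\ell,19\ell]$.

**Step 5: One-Way Motion.** Suppose $d_k(x_t)>\frac12$ throughout $[T,2T]$, and put $v_t=-d_k(x_t)/\ell$. At a step where no summand other than the $k$-th is active,

$$v_{t+1}=v_t+\epsilon_k\eta_t\sum_\pm\chi(\pm z_t/\ell)f_\pm(v_t).\tag{10}$$

Call the intervals $[0.1,0.2]+j/2$, for $j\in\mathbb Z$, *gates*. Let $\Lambda$ be continuous, with $\Lambda(0)=0$, slope $5$ on gates and slope $0$ elsewhere. Then $|\Lambda(v)-v|\le\frac12$.

*Steps of the form (10) never decrease $\Lambda(v_t)$.* For large $k$ they have length at most $0.1$. By (7), a backward step starts in $(0.3,0.5)+\frac12\mathbb Z$, so it meets no gate.

*Each good block contributes at least $\frac12$ to the total variation of $\Lambda(v_t)$.* Otherwise, the interval spanned by $v_t$ during the block contains no whole gate. It then lies in $(0.1,0.7)+j/2$ for some $j$. On that interval, $f_+\ge1$ if $j$ is even and $f_-\ge1$ if $j$ is odd. By (10), the corresponding stretch from Step 4 increases $v_t$ by at least $1$, a contradiction.

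*The other scales are negligible.* If another summand is active, then $|z_t|\le20\ell_{k+1}$ or $|z_t|\ge\ell_{k-1}/2$. At such a step,

$$|\Delta x_t|\le\eta_t|z_t|\le\eta_t\big(20\ell_{k+1}+2z_t^2/\ell_{k-1}\big).$$

The negative variation of $\Lambda(v_t)$ is at most $5/\ell$ times the sum of the right side over $[T,2T)$. By (9), this bound has expectation at most $C4^{-k}T^{1-a}=o(nq)$.

Net change equals total variation minus twice the negative variation, and $nq\to\infty$. Hence the following event $E_k$ has probability at least $1-C/K^2-o(1)$:

$$\min_{T\le t\le2T}|x_t-(-1)^k|\le\tfrac12\qquad\text{or}\qquad |x_{2T}-x_T|\ge\frac{\ell nq}{20}.\tag{11}$$

The last quantity is of order $T^{1-\kappa}q/m$. The factor $q/m$ is independent of $k$ in the first instance, and is $T^{-o(1)}$ in the second.

**Step 6: Conclusion.** By the reverse Fatou lemma, $E_k\cap E_{k+1}$ occurs infinitely often with probability at least $1-2C/K^2$. On that event, (11) holds for infinitely many $k$ of each parity.

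Suppose $x_t$ converges. One of $\pm1$ is at distance at least $1$ from the limit, so the second alternative in (11) holds infinitely often. In the first instance, this is impossible for $\kappa\le1$, and it gives conclusion 1 for $\kappa>1$.

If $\kappa<1$, boundedness eventually excludes the second alternative in both instances. This gives conclusion 3.

None of the three conclusions involves $K$. Letting $K\to\infty$ shows that they hold almost surely. ∎

### B.4 Proof of Corollary 5.7

**Goal:** Show that $\alpha'_t$ follows $x_t$.

The original coordinates evolve as before, so $R$ and $y_t$ tend to zero while $x_t$ has no limit. The difference $D_t=\alpha'_t-x_t$ satisfies $D_{t+1}=(1-\gamma_t)D_t-\Delta x_t$. For large $t$,

$$D_{t+1}^2\le(1-\gamma_t)D_t^2+|\Delta x_t|^2/\gamma_t.$$

By (6), the last term has expectation $O(t^{-a-b})$, so it is almost surely summable. Since $\sum\gamma_t=\infty$, it follows that $D_t\to0$. ∎

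### B.5 Proof of Theorem 5.8

**Goal:** Show that the displacement over $n$ steps grows like $\sqrt n$, up to logarithms.

**Step 1: Increment Bounds.** Let $T$ be a large power of two, put $s=T^{-c}$, and take $T\le i<i+n\le2T$. Theorem 5.4 bounds $\|\alpha_{i+n}-\alpha_i\|_{L^2}$ both by $CT^{-c/2}$ and by $CnT^{-b-c/2}+Cs\sqrt n$. Since $\min\{1,nT^{-b}\}\le\sqrt{nT^{-b}}$, it is at most $Cs\sqrt n$.

By (6) and Theorem 5.4,

$$\|\theta_{i+n}-\theta_i\|_{L^2}\le Cs\sqrt n\ \ \text{ if }n\le T^a,\qquad \max_{T\le t\le 2T}\|g_t\|_{L^2}\le Cs\sqrt n\ \ \text{ if }n\ge T^a.\tag{12}$$

As $g$ is Lipschitz, for every $n$ we get

$$\|\alpha_{i+n}-\alpha_i\|_{L^2}+\|g_{i+n}-g_i\|_{L^2}\le Cs\sqrt n.\tag{13}$$

From now on $m$ and $n$ are powers of two. Repeated bisection gives an identity familiar from Young integration (Young, 1936):

$$\sum_{t=i}^{i+n-1}(F_t-F_i)\Delta X_t=\sum_{m<n}\sum_j(F_{j+m}-F_j)(X_{j+2m}-X_{j+m}).\tag{14}$$

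The inner sum runs over the $n/(2m)$ indices $j=i,i+2m,\dots,i+n-2m$.

Let $\delta(\theta,\theta')$ be $\|\theta-\theta'\|$ in case (a), and $\min\{\|\theta-\theta'\|,1\}$ in case (b). Define the finite quantity

$$A=\max_{i,n}\frac{\|\delta(\theta_i,\theta_{i+n})\|_{L^2}}{s\sqrt n}.$$

We will prove in both cases that

$$\mathbb E\,\delta(\theta_i,\theta_{i+n})^2\le Cns^2(1+A)\log T.\tag{15}$$

This implies $A\le C\log T$.

**Step 2: The Convex Case.** By (12), we may assume $n\ge T^a$. Let $\pi_t=\pi(S(\alpha_t),\theta_i)$, with $\pi$ from (F3). Lemma A.1(1) and (F1) give

$$\|\pi_t-\pi_j\|\le C\|\alpha_t-\alpha_j\|,\qquad \|\pi_i-\theta_i\|\le2\|g_i\|/\mu.$$

Convexity gives $\mathbb E_t\langle\theta_t-\pi_t,\Delta\theta_t\rangle\le0$. Telescoping $\|\theta_t-\theta_i\|^2$, we find

$$\mathbb E\|\theta_{i+n}-\theta_i\|^2\le2\mathbb E\langle\pi_i-\theta_i,\theta_{i+n}-\theta_i\rangle+2\mathbb E\sum_t\langle\pi_t-\pi_i,\Delta\theta_t\rangle+Cns^2.$$

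The first term is at most $Cns^2A$, by (12). For the second, apply (14) with $F_t=\pi_t^\top$ and $X_t=\theta_t$. By Cauchy-Schwarz and (13), each $m$ contributes at most $Cns^2A$. This proves (15).

**Step 3: The Smooth Case.** Let $H=\partial_\theta g$ and $B=\partial_\alpha g$. Define $P=\phi(H)$ spectrally, with $\phi(\lambda)=\lambda/\max\{\lambda^2,\mu^2\}$. A Lipschitz scalar function is Lipschitz on symmetric matrices in the Frobenius norm. Hence $H$, $B$ and $P$ are all bounded and Lipschitz.

Let $\bar\theta$ be a point of $S(\alpha)$ nearest to $\theta$, and use bars for values there. Applying PL along eigenvectors shows that each eigenvalue of $\bar H$ is zero or at least $\mu$. Therefore $(I-\bar P\bar H)\bar H=0$. By (F1),

$$g=\bar H(\theta-\bar\theta)+O(\|g\|^2),\qquad PH=\bar P\bar H+O(\|g\|).$$

It follows that $\|(I-PH)g\|\le C\|g\|^2$.

Now multiply the Taylor expansion

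$$\Delta g_t=H_t\Delta\theta_t+B_t\Delta\alpha_t+O(\|\Delta\theta_t\|^2+\|\Delta\alpha_t\|^2)$$

by $P_t$. With $F_t=(P_t,\,-P_tB_t)$ and $X_t=(g_t,\alpha_t)$, we obtain

$$\Delta\theta_t=F_t\Delta X_t-(I-P_tH_t)\eta_t\zeta_t+\mathcal E_t,$$

where

$$\mathbb E\|\mathcal E_t\|\le C\,\mathbb E\big(\eta_t\|g_t\|^2+\|\Delta\theta_t\|^2+\|\Delta\alpha_t\|^2\big)\le Cs^2.$$

Thus $\theta_{i+n}-\theta_i=Y+Z$, with

$$Y=F_i(X_{i+n}-X_i)-\sum_t(I-P_tH_t)\eta_t\zeta_t,\qquad Z=\sum_t(F_t-F_i)\Delta X_t+\sum_t\mathcal E_t.$$

By (6), (13) and martingale orthogonality, $\mathbb E\|Y\|^2\le Cns^2$. Also $\|F_t-F_j\|\le C(\delta(\theta_t,\theta_j)+\|\alpha_t-\alpha_j\|)$. So (13), (14) and Cauchy-Schwarz give $\mathbb E\|Z\|\le Cns^2(1+A)\log T$. Since $\min\{\|Y+Z\|,1\}^2\le2\|Y\|^2+2\|Z\|$, this proves (15).

**Step 4: Chaining.** Every $t\in[T,2T]$ is reached from $T$ through at most one aligned dyadic interval of each length. There are $T/n$ such intervals of length $n$. Hence

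$$\Big\|\max_{T\le t\le2T}\delta(\theta_T,\theta_t)\Big\|_{L^2}\le\sum_{n\le T}\sqrt{T/n}\;As\sqrt n\le CT^{1/2-c}\log^2T.$$

Since $c>1/2$, this is summable over powers of two. So $\theta_t$ is almost surely Cauchy, and the tail of the sum gives the stated rate. The limit lies in $S(\alpha^*)$, as in B.2. ∎
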